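# Convexity of the Barrier-Smoothed Recourse Function: Simplices and the Regular Pentagon

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider a linear recourse problem in standard form with $m$ equality constraints, smoothed by evaluating its cost at the log-barrier solution. The resulting function need not be convex in the right-hand side. We show that it is convex exactly when every coordinate of every primal central path is nondecreasing in the barrier parameter. Assuming a unique solution for each feasible right-hand side, we determine the dual feasible sets for which this can happen. Up to combinatorial equivalence, they are precisely the products of half-lines, simplices and pentagons, and every pentagonal face has to be affinely regular. Convexity then allows at most $\lfloor 5m/2\rfloor$ activities that are ever used, a bound attained for every $m$. Without uniqueness, but with complete recourse and no repeated activities, convexity forces the dual polytope to have fewer than $3.62\,m$ facets. A local version of the necessary conditions, at a unique and strictly complementary solution, covers smooth convex costs and Tikhonov regularization.

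**Keywords** Two-stage stochastic programming · Smoothing methods · Central path · Simple polytopes · Tikhonov regularization

## 1 Introduction and motivation

Scenario decomposition replaces the second stage of a stochastic program by its value function. For linear recourse, this is

$$Q(b):=\min_x\{c^\top x: Wx=b,\ x\ge0\},\tag{1}$$

where $W\in\mathbb R^{m\times n}$ and $b$ depends affinely on the first-stage decision. The function $Q$ is convex and nonsmooth. For $\varepsilon>0$, let

$$x^\varepsilon(b):=\arg\min_x\Big\{c^\top x-\varepsilon\sum_j\log x_j: Wx=b\Big\},\qquad Q^\varepsilon(b):=c^\top x^\varepsilon(b).\tag{2}$$

Then $Q^\varepsilon$ is smooth. It is the true cost of a feasible decision, so it bounds $Q$ from above.

This smoothing, for general convex problems and with an optional Tikhonov term, is studied by Borges, Sagastizábal and Solodov [2, 3]. They note that it is only approximately convex; see [2, Lemma 3]. For that reason, their scenario-wise decomposition of multi-follower games [3, Sect. 5.3] uses instead the optimal value $P^\varepsilon$ of the penalized problem. That function is convex, but need not be an upper bound.

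We ask when the replacement is unnecessary: *for which recourse problems is $Q^\varepsilon$ convex?* For simple recourse, $\min\{x_1+x_2:x_1-x_2=b,\ x\ge0\}$, one finds the convex function $\varepsilon+\sqrt{\varepsilon^2+b^2}$. In general the answer depends on the dual feasible set

$$D:=\{y\in\mathbb R^m:W^\top y\le c\}.$$

Theorem 3 shows that $Q^\varepsilon$ is convex on its domain if and only if all the functions $\varepsilon\mapsto x_j^\varepsilon(b)$ are nondecreasing. Our main result, Theorem 5, assumes as in [3] that the subproblems have unique solutions. It says that the combinatorial types of $D$ compatible with convexity are exactly

$$\text{half-lines}\ \times\ \text{simplices}\ \times\ \text{pentagons}.$$

The pentagon is exceptional: the regular one gives a convex function, and no pentagon that is not affinely regular does. The classification concerns combinatorial types. Within an admissible type, convexity still depends on the data, and we make this dependence explicit for quadrilaterals.

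We know of no earlier characterization of the convexity of $Q^\varepsilon$. The function $P^\varepsilon$ and its self-concordance are the basis of Zhao's decomposition method [11]. Recent work on barrier smoothing in bilevel optimization [6, 9] concerns differentiability, consistency and algorithms. On the side of interior-point methods, the closest result is the near-monotonicity of Vavasis and Ye [7]: every linear program satisfies $x_j^{\varepsilon'}\le n\,x_j^{\varepsilon}$ for $\varepsilon'\le\varepsilon$. Our results describe when the factor $n$ can be replaced by $1$ for all right-hand sides. Equivalently, they describe when Dikin's dual estimate [5] is feasible at all central points. The proofs borrow Gauss's five-term recurrence for pentagons (see [4]), Jacobi's formula for least-squares solutions (see [1]), and a characterization of products of simplices due to Wiemeler [8].

Section 2 fixes the setting, and Sect. 3 gives the convexity criterion. The planar case is treated in Sect. 4. Section 5 contains the classification and its extensions, and Sect. 6 lists what remains open.

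## 2 Background material

The columns of $W$ are $w_1,\dots,w_n$, and the dual slacks are $s_j(y):=c_j-w_j^\top y$. We refer to the family of affine functions $(s_j)$ as the *system*. The golden ratio is $\tau:=(1+\sqrt5)/2$, so that $\tau^2=\tau+1$. The following is in force throughout.

**Assumption 1** The matrix $W$ has rank $m$, and $s(y)>0$ for some $y$.

### 2.1 Properties of the central path

Problem (2) has a solution for every $b$ in the open convex cone $\mathcal B:=\{Wx:x>0\}$. With its multiplier $y=y^\varepsilon(b)\in\operatorname{int}D$, the solution is characterized by

$$Wx=b,\qquad x_j\,s_j(y)=\varepsilon\quad\text{for all }j.\tag{3}$$

The pair $(x,y)$ is smooth in $(b,\varepsilon)$. For fixed $\varepsilon$, the map $y^\varepsilon$ is a bijection from $\mathcal B$ onto $\operatorname{int}D$, since (3) determines $b$ from $y$. Weak duality gives

$$Q\le Q^\varepsilon\le Q+n\varepsilon.\tag{4}$$

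The recourse is *complete* if $\mathcal B=\mathbb R^m$. This is equivalent to $D$ being bounded.

A point $y\in D$ is *regular* if the columns $w_j$ with $s_j(y)=0$ are linearly independent. At such a point we define $z=z(y)\in\mathbb R^n$ and $\hat y=\hat y(y)\in\mathbb R^m$ by the linear equations

$$Wz=0,\qquad s_j(y)^2z_j=s_j(\hat y)\quad\text{for all }j.\tag{5}$$

These equations are nonsingular. Indeed, a solution of the homogeneous equations has $\sum_js_j(y)^2z_j^2=0$. So $z$ is supported on independent columns, which gives $z=0$ and then $\hat y=0$. Hence $z$ and $\hat y$ are continuous on the set of regular points. For interior $y$, the vector $\hat y$ is Dikin's dual estimate: it minimizes $\sum_js_j(\cdot)^2/s_j(y)^2$.

We call the system *monotone* if $z(y)\ge0$ for all $y\in\operatorname{int}D$. By continuity, $z\ge0$ then holds at all regular points. Monotonicity is unaffected by affine changes of the variable $y$, and by multiplying an $s_j$ by a positive constant.

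### 2.2 Nondegenerate systems and their faces

The system is *nondegenerate* if all points of $D$ are regular. This holds if and only if (1) has a unique solution for every feasible $b$. One direction is complementary slackness. For the other, if the columns active at some $y\in D$ are dependent and $b$ is their sum, then (1) has a segment of solutions.

In a nondegenerate system, $s_j$ defines a facet of $D$ exactly when it vanishes somewhere on $D$. This happens exactly when activity $j$ is *used*, meaning that $x_j>0$ in the solution of (1) for some $b$. Unused activities are allowed, and they do affect $Q^\varepsilon$.

We need one combinatorial fact. Recall that a polytope of dimension $m$ is simple if each vertex lies on exactly $m$ facets.

**Theorem 2** ([8, Proposition 4.5]; see also [10]). *A simple polytope whose two-dimensional faces are all triangles or quadrilaterals is combinatorially equivalent to a product of simplices.*

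## 3 Convexity and monotone central paths

### 3.1 A criterion for convexity

**Proposition 1** *Let $b\in\mathcal B$, $x=x^\varepsilon(b)$ and $y=y^\varepsilon(b)$. Let $x'$ be the derivative of $x^\varepsilon$ at $b$ in a direction $d$. Then*

$$\partial_\varepsilon x^\varepsilon(b)=z(y),\qquad \nabla Q^\varepsilon(b)=\hat y(y),\qquad d^\top\nabla^2Q^\varepsilon(b)\,d=2\varepsilon^2\sum_jz_j(y)\frac{(x_j')^2}{x_j^3}.\tag{6}$$

*Proof* Denote derivatives in $\varepsilon$ by dots. Differentiating (3) and multiplying the $j$-th relation by $s_j(y)$ gives $W\dot x=0$ and $s_j(y)^2\dot x_j=s_j(y-\varepsilon\dot y)$. This is (5), so $\dot x=z(y)$.

Now keep $z=z(y)$ and $\hat y=\hat y(y)$ fixed, and let $x(t):=x^\varepsilon(b+td)$. By (3) and $Wz=0$, the sum $\sum_jz_j/x_j(t)$ equals the constant $c^\top z/\varepsilon$. Differentiating once and twice at $t=0$ gives

$$\sum_j\frac{z_jx_j'}{x_j^2}=0,\qquad \sum_j\frac{z_jx_j''}{x_j^2}=2\sum_j\frac{z_j(x_j')^2}{x_j^3}.$$

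By (5), $c_j=w_j^\top\hat y+\varepsilon^2z_j/x_j^2$. Since $Wx'=d$ and $Wx''=0$, the formulas for $c^\top x'$ and $c^\top x''$ follow. □

**Theorem 3** (Convexity criterion). *Under Assumption 1, for any fixed $\varepsilon>0$ the following are equivalent:*

(i) *$Q^\varepsilon$ is convex on $\mathcal B$;*

(ii) *$\nabla Q^\varepsilon(b)\in D$ for all $b\in\mathcal B$;*

(iii) *the system is monotone;*

(iv) *for all $b\in\mathcal B$ and all $j$, the function $\delta\mapsto x_j^\delta(b)$ is nondecreasing on $(0,\infty)$.*

*Proof* By (5), at interior points $z\ge0$ is equivalent to $\hat y\in D$. So (6) shows that (ii), (iii) and (iv) are equivalent, and that they imply (i).

Assume (i). For $t>0$ we have $b+tw_j\in\mathcal B$, and (4) yields

$$Q^\varepsilon(b)+t\,w_j^\top\nabla Q^\varepsilon(b)\le Q^\varepsilon(b+tw_j)\le Q(b)+tc_j+n\varepsilon.$$

Dividing by $t$ and letting $t\to\infty$ gives (ii). □

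**Remark 1** If the feasible sets in (1) are bounded, then $Wz=0$ and $z\ge0$ force $z=0$. By (5), $Q^\varepsilon$ is then convex on $\mathcal B$ only if $c$ is in the range of $W^\top$, that is, only if the cost is constant on each feasible set.

### 3.2 Consequences on the faces

**Proposition 2** *Let the system be nondegenerate and monotone. Let $F$ be a face of $D$ of positive dimension, and let $I$ index the slacks that vanish on $F$. Then the restrictions of $s_j$, $j\notin I$, to the affine hull of $F$ form a nondegenerate monotone system.*

*Proof* Assumption 1 and nondegeneracy are inherited. Let $y$ be in the relative interior of $F$. By (5), $s_I(\hat y)=0$, so $\hat y$ is in the affine hull of $F$. Also, $\sum_{j\notin I}z_jw_j=-\sum_{j\in I}z_jw_j$ is orthogonal to the directions of $F$. Hence $(z_j)_{j\notin I}\ge0$ and $\hat y$ solve (5) for the restricted system. □

**Proposition 3** *Let the system be monotone and $D$ bounded. Let $F_j$ be a facet on which $s_j$, and no other slack, vanishes identically. Let $y^j$ maximize $\prod_{i\ne j}s_i$ over $F_j$. Then*

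$$\sum_{i\neq j}\frac{s_i(y)}{s_i(y^j)}\le n-1\qquad\text{for all }y\in D.\tag{7}$$

*Proof* The point $y^j$ lies in the relative interior of $F_j$, so it is regular. By optimality, $\sum_{i\ne j}w_i/s_i(y^j)+\gamma w_j=0$ for some $\gamma$. Therefore (5) at $y^j$ is solved by

$$\hat y=y^j,\qquad z_j=\gamma,\qquad z_i=1/s_i(y^j)\quad\text{for }i\ne j.$$

Monotonicity gives $\gamma\ge0$. Since $Wz=0$, the function $z^\top s(\cdot)$ is constant, and its value at $y^j$ is $n-1$. Dropping the term $\gamma s_j(y)\ge0$ gives (7). □

## 4 Recourse with two equality constraints

For $k\in\mathbb Z_5$ and $\eta\in\mathbb R^2$, let

$$u_k:=\big(\cos(2\pi k/5),\ \sin(2\pi k/5)\big),\qquad \sigma_k(\eta):=1-u_k^\top\eta.$$

The system $(\sigma_k)$ defines the regular pentagon $\mathcal P$. Recall that $\cos(2\pi/5)=1/(2\tau)$ and $\cos(4\pi/5)=-\tau/2$.

### 4.1 Rigidity of polygons with five or more edges

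**Theorem 4** (Planar rigidity). *Let the system be monotone, and let $D$ be a bounded polygon with at least five edges, each defined by exactly one slack. Then, after an affine change of variables and positive rescaling, five of the slacks are $\sigma_0,\dots,\sigma_4$ and all the others are constant.*

*Proof* Choose any five edges, and label their slacks by $\mathbb Z_5$ in counterclockwise order. The points $y^j$ of Proposition 3 are the vertices of a convex pentagon, in the same order. For every index $i$ and for $j\in\mathbb Z_5$, put $S_{ij}:=s_i(y^j)$. This number is positive unless $i=j$.

*Step 1: an upper bound.* Let $g(\rho):=\rho+\rho^{-1}-2\ge0$. Add (7) for the edge $j$ at $y^{j+1}$ to (7) for the edge $j+1$ at $y^j$. This gives

$$\sum_{i\ne j,\,j+1}g\big(S_{i,j+1}/S_{ij}\big)\le2.$$

Summing over $j\in\mathbb Z_5$, we obtain

$$\sum_{i\in\mathbb Z_5}\big(g(\rho_i^+)+g(\rho_i^-)\big)+R\le10,\qquad\text{where }\rho_i^\pm:=\frac{S_{i,i\pm2}}{S_{i,i\pm1}}.\tag{8}$$

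Here $R\ge0$ collects the terms $g(S_{i,i-2}/S_{i,i+2})$ for $i\in\mathbb Z_5$, and all the terms with $i\notin\mathbb Z_5$.

*Step 2: a lower bound.* We claim that the geometric mean $\Gamma$ of the ten numbers $\rho_i^\pm$ is at least $\tau^2$.

Lift the points to $Y_j:=\lambda_j(1,y^j)\in\mathbb R^3$, with $\lambda_j>0$ chosen so that $\det(Y_{j-1},Y_j,Y_{j+1})=1$ for all $j$. This is possible, because the equations for $\log\lambda_j$ have the nonsingular circulant matrix with first row $(1,1,0,0,1)$. Let $p_j:=\det(Y_j,Y_{j+2},Y_{j-2})>0$. By Cramer's rule, modulo multiples of $Y_i$,

$$Y_{i+2}\equiv p_{i+2}Y_{i+1}+Y_{i-1},\qquad Y_{i-2}\equiv p_{i-2}Y_{i-1}+Y_{i+1}.\tag{9}$$

Inserting (9) in the definition of $p_i$ gives the classical recurrence $p_{i+2}\,p_{i-2}=1+p_i$; see [4]. Let $G$ be the geometric mean of the $p_i$. The geometric mean is superadditive, so the recurrence gives $G^2\ge1+G$. Hence $G\ge\tau$.

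Extend each $s_i$ to a linear function on $\mathbb R^3$, so that $s_i(Y_j)=\lambda_jS_{ij}$. The factors $\lambda_j$ cancel in the product of the ten ratios. With $r_i:=s_i(Y_{i-1})/s_i(Y_{i+1})$, applying $s_i$ to (9) yields

$$\Gamma^{10}=\prod_{i\in\mathbb Z_5}(p_{i+2}+r_i)(p_{i-2}+r_i^{-1}).$$

By superadditivity again, $\Gamma\ge G+1\ge\tau^2$.

*Step 3: equality.* The function $t\mapsto g(e^t)$ is strictly convex, it is increasing for $t\geq0$, and $g(\tau^2)=1$. By Jensen's inequality, the sum in (8) is at least $10\,g(\Gamma)\ge10$. Therefore $R=0$ and $\rho_i^\pm=\tau^2$ for all $i\in\mathbb Z_5$.

For $i\notin\mathbb Z_5$, it follows that $s_i$ takes the same value at the five points, so it is constant. For $i\in\mathbb Z_5$, the row $(S_{ii},\dots,S_{i,i+4})$ is proportional to $(0,1,\tau^2,\tau^2,1)$. After rescaling $s_i$, this says that $s_i(y^j)=\sigma_i(u_j)$ for all $j$. The injective affine maps $(s_0,\dots,s_4)$ and $(\sigma_0,\dots,\sigma_4)$ thus have the same image. So they differ by an affine change of variables. □

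### 4.2 The regular pentagon

It remains to see whether the one surviving configuration is monotone. For later use, we solve (5) with arbitrary weights $s_0,\dots,s_4>0$:

$$\sum_kz_ku_k=0,\qquad s_k^2z_k=\sigma_k(\hat\eta)\quad\text{for }k\in\mathbb Z_5.\tag{10}$$

Let $v_{ik}:=(u_i+u_k)/(1+u_i^\top u_k)$ be the common zero of $\sigma_i$ and $\sigma_k$. By Cramer's rule and the Cauchy–Binet formula (see [1]), $\hat\eta$ is the average of the $v_{ik}$ with weights proportional to $\det(u_i,u_k)^2\prod_{l\ne i,k}s_l^2$. Let $\Delta(s)$ be the sum of these weights. We have

$$\det(u_i,u_k)^2\,\sigma_0(v_{ik})=(1-u_i^\top u_k)(1+u_i^\top u_k-u_0^\top u_i-u_0^\top u_k).$$

This number is $0$ if $0\in\{i,k\}$. It is $5\tau/4$ for $\{2,3\}$, it is $-5/(4\tau)$ for $\{1,4\}$, and it is $5/4$ for the four remaining pairs. Hence

$$z_0=\frac{5\,\Phi(s)}{4\,\Delta(s)},\qquad \Phi(s):=(s_1^2+s_4^2)(s_2^2+s_3^2)+\tau s_1^2s_4^2-\tau^{-1}s_2^2s_3^2.\tag{11}$$

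By continuity, (11) also holds when $s_0=0$ and the other weights are positive, and $\Delta(s)>0$ in that case too.

**Proposition 4** *The system $(\sigma_k)$ is monotone.*

*Proof* By rotational symmetry, it suffices to show that $\Phi(s)\ge0$ for $s=\sigma(\eta)$ with $\eta\in\mathcal P$. Put $\alpha:=(s_1+s_4)/2$, $\beta:=(s_2+s_3)/2$ and $h:=\eta_2\sin(4\pi/5)$. Then

$$s_{1,4}=\alpha\mp\tau h,\qquad s_{2,3}=\beta\mp h,\qquad \tau^2\alpha-\beta=\tau\,\sigma_0(\eta).\tag{12}$$

If $\beta\le\alpha$, then $(s_1^2+s_4^2)(s_2^2+s_3^2)\ge4\alpha^2\beta^2\ge\beta^4\ge s_2^2s_3^2$, so $\Phi\ge0$. If $\beta\ge\alpha$, expand

$$\Phi=\tau^{-1}(\tau^4\alpha^2-\beta^2)(\beta^2+\tau^{-2}\alpha^2)+2\sqrt5\,(\tau^2\beta^2-\alpha^2)h^2+8\tau^2h^4.\tag{13}$$

Since $\beta\le\tau^2\alpha$ by (12), all three terms are nonnegative. □

**Example 1** (Simplices). If $n=m+1$ and $D$ is a simplex, then $\ker W$ is spanned by a vector $k>0$. Equations (5) give $z=k\,(k^\top s)/\sum_jk_j^2s_j^2$, so the system is monotone.

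**Example 2** (Quadrilaterals). Let $n=4$, and let $D$ be a quadrilateral with edges labelled cyclically. The linear relation among the four slacks has alternating signs. After rescaling, the slack vectors therefore fill a plane

$$s_1+s_3=s_2+s_4,\qquad q_1s_1+q_3s_3-q_2s_2-q_4s_4=1.$$

Evaluating at the vertices and relabelling, we may assume $q_1\ge q_3>q_2\ge q_4$. Equations (5) give $z_j=(-1)^{j+1}\lambda\,(q_j-\bar q)$, where $\lambda>0$ and $\bar q$ is the mean of the $q_j$ with weights $s_j^2$. Monotonicity thus means that $q_2\le\bar q\le q_3$ on $D$.

The inequality $\bar q\le q_3$ reads

$$(q_1-q_3)s_1^2\le(q_3-q_2)s_2^2+(q_3-q_4)s_4^2.$$

It is homogeneous, and is required for all $s\geq 0$ with $s_1\le s_2+s_4$. The inequality $\bar q\ge q_2$ is symmetric. By Cauchy–Schwarz, $Q^\varepsilon$ is convex if and only if

$$\frac{q_1-q_3}{q_3-q_2}+\frac{q_1-q_3}{q_3-q_4}\le1\qquad\text{and}\qquad\frac{q_2-q_4}{q_1-q_2}+\frac{q_2-q_4}{q_3-q_2}\le1.\tag{14}$$

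This settles the case of a bounded polygon with $n$ edges. The function $Q^\varepsilon$ is convex exactly for triangles, for quadrilaterals satisfying (14), and for affinely regular pentagons.

## 5 Classification in arbitrary dimension

### 5.1 Problems with unique solutions

In the regular pentagon, $z_k$ vanishes at the midpoint of the $k$-th edge. This restricts the ways in which a pentagon can be a face of a larger polytope.

**Proposition 5** *Let the system be nondegenerate and monotone, with $D$ bounded and $m\ge3$. If $D$ has a pentagonal face, then $D$ is combinatorially equivalent to $\mathcal P\times F'$ for some face $F'$ of $D$.*

*Proof* Choose affine coordinates $(\eta,t)\in\mathbb R^2\times\mathbb R^{m-2}$ in which $t$ is the vector of slacks that vanish on the pentagonal face. By Proposition 2 and Theorem 4, we may assume that five slacks have the form

$$s_k(\eta,t)=\sigma_k(\eta)+\sum_le_{kl}t_l,\qquad k\in\mathbb Z_5,$$

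and that all other slacks depend on $t$ only.

Fix $l$, and write $e_k:=e_{kl}$. For small $\delta\ge0$, consider the point with $\eta=(1+\delta e_0)u_0$, with $t_l=\delta$, and with the other coordinates of $t$ equal to zero. It belongs to $D$ and has $s_0=0$. Let $z$ and $\hat y=(\hat\eta,\hat t)$ solve (5) at this point.

The coordinates of $t$ are slacks and $z$ is bounded, so (5) gives $\hat t=O(\delta^2)$. Hence $(z_0,\dots,z_4,\hat\eta)$ satisfies (10) up to an error $O(\delta^2)$. Since (10) is nonsingular at $\delta=0$,

$$0\le z_0=\frac{5\,\Phi(s)}{4\,\Delta(s)}+O(\delta^2).\tag{15}$$

Let again $\alpha=(s_1+s_4)/2$ and $\beta=(s_2+s_3)/2$. For fixed $\alpha$ and $\beta$, the polynomial $\Phi$ is even in $s_1-s_4$ and in $s_2-s_3$. Both differences are $O(\delta)$. So, up to $O(\delta^2)$, $\Phi(s)$ equals the first term of (13). That term is $\tau^2\alpha-\beta$ times a factor with a positive limit as $\delta\searrow0$. The last identity in (12) holds for all $\eta\in\mathbb R^2$, and it gives $\tau^2\alpha-\beta=\delta L_0(e)/2$, where

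$$L_k(e):=\tau^2(e_{k+1}+e_{k-1})-(e_{k+2}+e_{k-2})-2\tau e_k.$$

Thus (15) forces $L_0(e)\ge0$. By symmetry, $L_k(e)\ge0$ for all $k$. But

$$\sum_kL_k(e)=2(\tau^2-1-\tau)\sum_ke_k=0,$$

so every $L_k(e)$ vanishes.

The circulant operator $L$ annihilates the constants and the first harmonics. On the second harmonics its eigenvalue is $-\tau^3-\tau^{-1}-2\tau\ne0$. Hence $e_k=\kappa+u_k^\top d$ for some $\kappa\in\mathbb R$ and $d\in\mathbb R^2$. This holds for each $l$. After subtracting a linear function of $t$ from $\eta$, we therefore have

$$s_k(\eta,t)=r(t)-u_k^\top\eta,\qquad k\in\mathbb Z_5,$$

where $r$ is affine and $r(0)=1$.

Let $D'$ be the set of $t$ at which the other slacks are nonnegative. If $r(t)=0$ for some $t\in D'$, then five slacks of rank at most three are active at $(0,t)\in D$. This contradicts nondegeneracy. Since $0\in D'$, it follows that $r>0$ on $D'$.

The map $(\eta,t)\mapsto(r(t)\eta,t)$ is then a bijection from $\mathcal P\times D'$ onto $D$. It preserves active sets, so it induces a combinatorial equivalence. Finally, $D'$ is affinely isomorphic to the face of $D$ on which $s_0=s_1=0$. □

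**Theorem 5** (Classification). *Let Assumption 1 hold, and suppose that (1) has a unique solution for every feasible $b$. If $Q^\varepsilon$ is convex on $\mathcal B$ for some $\varepsilon>0$, then:*

(i) *$D$ is combinatorially equivalent to a product of half-lines, simplices and pentagons;*

(ii) *every pentagonal face of $D$ is affinely regular;*

(iii) *at most $\lfloor5m/2\rfloor$ activities are used.*

*Conversely, every product of half-lines, simplices and regular pentagons, described by one slack per facet, gives a problem with unique solutions for which all the $Q^\varepsilon$ are convex. The bound in (iii) is attained for every $m$.*

*Proof* The system is nondegenerate, and it is monotone by Theorem 3. Item (ii) follows from Proposition 2 and Theorem 4.

For (i), we first split off the half-lines. Let $C:=\{d:W^\top d\le0\}$ be the recession cone of $D$. Let $J$ be the set of indices $j$ with $w_j^\top d<0$ for some $d\in C$. From $z\ge0$ and $d^\top Wz=0$ we get $z_J=0$, so $s_J(\hat y(y))=0$ on $D$. At a vertex, (5) gives $\hat y(y)=y$. Hence $s_J$ vanishes at every vertex, and the columns indexed by $J$ are independent.

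The polyhedron $D$ is the sum of $C$ and the convex hull of its vertices. So $-W_J^\top C=s_J(D)$, and this set has nonempty interior in $\mathbb R^J$. Thus $W_J^\top$ maps the span of $C$ onto $\mathbb R^J$. The other slacks are constant along this span, so the map is also injective, because $W$ has rank $m$. It follows that $D$ is affinely isomorphic to $\mathbb R_+^J\times F$, where $F$ is the bounded face on which $s_J=0$. By Proposition 2, we may assume that $D$ is bounded.

Now argue by induction on $m$. By Proposition 2 and Theorem 4, each two-dimensional face has at most five edges. This settles $m\le2$. For $m\geq3$, if there is no pentagonal face, Theorem 2 applies. Otherwise, use Proposition 5, and apply the induction hypothesis to $F'$ by means of Proposition 2.

Item (iii) follows by counting facets. A half-line has one, a simplex of dimension $k\ge1$ has $k+1\le2k$, and a pentagon has five in dimension two.

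For the converse, equations (5) decouple over a product. A half-line has $z=0$. Simplices and regular pentagons are monotone by Example 1 and Proposition 4. The product of $\lfloor m/2\rfloor$ regular pentagons, with one segment added if $m$ is odd, has $\lfloor5m/2\rfloor$ facets. □

**Remark 2** For fixed $W$, degeneracy occurs only for $c$ in finitely many hyperplanes. The same is true of affinely regular pentagonal faces. Indeed, on such a face $s_0$ takes equal values at the vertices $\{s_1=s_2=0\}$ and $\{s_3=s_4=0\}$, and this is a linear equation in $c$ in which $c_1$ has a nonzero coefficient. For all other costs, convexity allows at most $2m$ used activities, the number in simple recourse.

### 5.2 Problems without uniqueness

When solutions are not unique, we do not obtain a classification. A linear bound on the number of facets still holds.

**Theorem 6** *Let Assumption 1 hold. Suppose that the recourse is complete and that no two pairs $(w_j,c_j)$ are proportional. If $Q^\varepsilon$ is convex, then $D$ has at most $(5+\sqrt5)\,m/2$ facets.*

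*Proof* Let $y^*$ maximize $\prod_is_i$ over $D$, and rescale so that $s_i(y^*)=1$ for all $i$. Then $\sum_iw_i=0$. Each facet is defined by exactly one slack, so Proposition 3 applies. For each facet index $j$, put

$$U_{ij}:=s_i(y^j)-1=-w_i^\top(y^j-y^*).$$

Then $U_{jj}=-1$ and $\sum_{i\ne j}U_{ij}=1$. Inequality (7) at $y^*$ says that $\sum_{i\ne j}U_{ij}/(1+U_{ij})\ge0$. Subtracting, we get

$$\sum_{i\ne j}\frac{U_{ij}^2}{1+U_{ij}}\le1.$$

Each term is nonnegative, hence at most one, so $U_{ij}\le\tau$. Therefore $\sum_{i\ne j}U_{ij}^2\le1+\tau$.

Suppose there are $k$ facets. The $k\times k$ submatrix of $U$ that they index has rank at most $m$, trace $-k$, and squared Frobenius norm at most $k(2+\tau)$. The squared trace of a matrix is at most its rank times its squared Frobenius norm. So $k\le(2+\tau)m$. □

**Example 3** Consider uncapacitated transshipment among $\ell\ge3$ locations, with an arc for every ordered pair. Let the costs be positive and satisfy the strict triangle inequality. After one redundant balance equation is deleted, $m=\ell-1$ and the recourse is complete. Each arc is the unique cheapest route between its ends, so $D$ has $\ell(\ell-1)$ facets. Thus $Q^\varepsilon$ is never convex, by Theorem 4 if $\ell=3$ and by Theorem 6 if $\ell\ge4$.

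### 5.3 Nonlinear costs and Tikhonov regularization

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, and fix $\mu\ge0$. As in [3], let $x^{\varepsilon,\mu}(b)$ minimize

$$f(x)-\varepsilon\sum_j\log x_j+\frac{\varepsilon\mu}2\|x\|^2\qquad\text{subject to }Wx=b,\tag{16}$$

and put $Q^{\varepsilon,\mu}(b):=f(x^{\varepsilon,\mu}(b))$. In this subsection, only the rank condition of Assumption 1 is needed.

**Theorem 7** (Local necessary condition). *Let $\bar b\in\mathcal B$, and suppose that $\min\{f(x):Wx=\bar b,\ x\ge0\}$ has a unique solution $\bar x$. Define the slacks with $c=\nabla f(\bar x)$, and let $N:=\{j:\bar x_j=0\}$. Suppose that the multiplier set*

$$\Lambda:=\{y: s_j(y)\ge0\text{ for }j\in N,\ s_j(y)=0\text{ for }j\notin N\}$$

*has positive dimension and contains a point $\bar y$ with $s_N(\bar y)>0$. If $Q^{\varepsilon,\mu}$ is convex on a fixed ball around $\bar b$ for a sequence $\varepsilon\searrow0$, then the restrictions of $s_j$, $j\in N$, to the affine hull of $\Lambda$ form a monotone system. If this system is nondegenerate, $\Lambda$ is combinatorially a product of simplices and pentagons.*

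*Proof* Let the columns of $E$ be a basis of $\{d:w_j^\top d=0\text{ for }j\notin N\}$. The restricted system has the matrix $\tilde W:=E^\top W_N$, of full row rank, and the cost $\tilde c:=s_N(\bar y)>0$. Writing $\bar b=Wx$ with $x>0$ gives $\tilde Wx_N=E^\top\bar b=0$, so its recourse is complete.

Fix $d\in\mathbb R^m$. Let $\xi^*$ minimize

$$\psi(\xi):=\tilde c^\top\xi-\sum_{j\in N}\log\xi_j\qquad\text{subject to }\tilde W\xi=E^\top d.$$

By the definition of $E$, there is $h\in\mathbb R^n$ with $h_N=\xi^*$ and $Wh=d$.

Let $x>0$ satisfy $Wx=\bar b+\varepsilon d$, and put $\xi:=x_N/\varepsilon$. Then $\tilde W\xi=E^\top d$ and

$$f(x)-f(\bar x)=R(x)+\varepsilon\,\bar y^\top d+\varepsilon\,\tilde c^\top\xi,\tag{17}$$

where $R(x):=f(x)-f(\bar x)-c^\top(x-\bar x)\ge0$. Up to a term independent of $x$, the objective in (16) divided by $\varepsilon$ is

$$R(x)/\varepsilon+\psi(\xi)+\chi(x),\qquad\chi(x):=\frac\mu2\|x\|^2-\sum_{j\notin N}\log x_j.\tag{18}$$

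At $x=\bar x+\varepsilon h$, the expression (18) tends to $\psi(\xi^*)+\chi(\bar x)$ as $\varepsilon\searrow0$. On the feasible points of any small sphere around $\bar x$, it tends to $+\infty$ uniformly. Otherwise, along a sequence, $\xi$ would stay bounded and $R(x)\to0$, and (17) would produce a second solution at $\bar b$.

By convexity, $x^{\varepsilon,\mu}(\bar b+\varepsilon d)\to\bar x$. Comparing values in (18), at these minimizers $R(x)/\varepsilon\to0$ and $\psi(\xi)\to\psi(\xi^*)$, so $\xi\to\xi^*$. By (17),

$$\varepsilon^{-1}\big(Q^{\varepsilon,\mu}(\bar b+\varepsilon d)-f(\bar x)\big)\to\bar y^\top d+\tilde Q^1(E^\top d),$$

where $\tilde Q^1$ is the function (2) for the data $(\tilde W,\tilde c)$ and $\varepsilon=1$. Along the given sequence, the left-hand sides are convex in $d$ on balls that exhaust $\mathbb R^m$. Since $E^\top$ is onto, $\tilde Q^1$ is convex. Theorems 3 and 5 complete the proof. □

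For a linear cost with complete recourse under Assumption 1, the choice $\bar b=0$ gives $\Lambda=D$. So if $Q^\varepsilon$ is not convex, then for every fixed $\mu$ the function $Q^{\varepsilon,\mu}$ is also nonconvex for all small $\varepsilon$.

## 6 Concluding remarks

The passage from $Q^\varepsilon$ to $P^\varepsilon$ in [3] is needed for all but a narrow family of linear subproblems, if convexity is to hold for every affine dependence of $b$ on the first-stage decision. For a particular technology matrix, $b$ may range over a smaller set on which $Q^\varepsilon$ is convex. Averaging over scenarios may also restore convexity. Our results do not exclude either possibility.

Two questions remain open. The first is to classify the degenerate monotone systems, and to decide whether the constant $(5+\sqrt5)/2$ in Theorem 6 can be lowered to $5/2$. For $m=2$ it can, by Theorem 4. The second is to find explicit conditions like (14) for polytopes of higher dimension that are combinatorially products of simplices.
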